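# Interval Predictor Models: Reliability under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much independence the data must have for an interval predictor to be reliable. The predictor is identified by a convex program in $d$ variables, within a class that contains models of reliability arbitrarily close to one. The $N$ observations are identically distributed, any $m$ of them are independent, and $k$ of them are discarded by an arbitrary rule. For $m\ge d+1$ we bound the misprediction probability at every confidence level. For large $N$ the bound is attained, up to constants that depend on $d$ and $m$, in the worst case over model classes, data-generating mechanisms and discarding rules. Three consequences follow. Pairwise independence suffices to control the cost of the identified model. Without discarding, a misprediction probability of order $1/N$ is guaranteed if $m\ge d+1$, while no vanishing guarantee holds if $m\le d$. With discarding, the order $(k+1)/N$ is guaranteed if and only if $m\ge\max\{d+1,\,3d-3\}$.

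*Key words:* Interval Prediction, Scenario Approach, Limited Independence, Convex Optimization, Discarded Constraints.

## 1 Introduction

An interval predictor model (IPM) maps an explanatory variable into an interval that is meant to contain the system output. Campi, Calafiore and Garatti [4] identify such a model by minimizing an index of its width, subject to consistency with all observations except $k$. When this problem is convex and the observations are independent, they certify the reliability of the result with no knowledge of the data-generating mechanism.

In [4], independence is presented as a technical hypothesis. It is then relaxed to $M$-dependence, which Definition 5 of that paper formulates as a condition on *pairs* of observations. This suggests a question. Is independence of pairs enough? If it is not, how many observations at a time must be independent?

The question has a practical side. In a simulated experiment, many inputs such that any $m$ are independent can be produced from only $m$ random seeds, [13].

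### 1.1 Objectives of this paper

We determine how the degree of independence $m$ enters the relation between reliability, confidence, number of observations $N$, number of discarded data $k$ and number of optimization variables $d$. In the worst case over the convex classes of Section 2, the picture is as follows.

- The *cost* of the identified IPM is controlled by $m=2$, for every $d$.
- For $k=0$, its *reliability* requires exactly $m=d+1$. At this value the guarantee passes from no convergence at all to the rate $1/N$ of independent data.
- A loss of reliability that is *linear in* $k$, whatever the discarding rule, requires exactly $m=\max\{d+1,3d-3\}$.

For $m\ge d+1$, the order of the worst-case misprediction probability for large $N$ is given by a single recursion, equation (2).

### 1.2 Problem statement

The observations are $x(t)=(\varphi(t),y(t))\in\Phi\times Y\subseteq\mathbb R^n\times\mathbb R$, $t=1,\dots,N$.

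**Assumption 1 (Common distribution)** *All $x(t)$ have the same unknown distribution $\mathbb P$.*

**Assumption 2 ($m$-wise independence)** *Any $m$ or fewer observations with distinct indexes are independent.*

Assumption 1 holds for every stationary process. Assumption 2 puts no further restriction on larger groups of observations.

**Problem (Reliability under limited independence)** *Given $d$, $m$, $k$ and a confidence level, find the order of the best reliability guarantee that is valid for all convex classes, all discarding rules and all processes satisfying Assumptions 1 and 2.*

### 1.3 Structure of the paper

Section 2 reviews earlier work and describes the model classes. Section 3 treats the cost of the identified model, and Section 4 contains the main results on reliability. Two examples follow in Section 5, and Section 6 concludes. The theorems are proved in the Appendix.

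## 2 Convex classes of interval predictor models

For independent data, the bounds of [4] have been sharpened in [2], [5] and [6], and exact laws are available for special schemes, [3], [10]. These results do not cover Assumption 2.

Limited independence has been studied in computational geometry. The closest work is that of Mulmuley [14], who extends random sampling estimates to samples with a sufficiently large constant degree of independence; see also [11]. The standard device is to condition on the observations that define a solution and to apply a moment inequality to the others. Used in the proof of [4], it gives a confidence parameter of order $N^d(N\varepsilon)^{-\lfloor (m-d)/2\rfloor}$ for reliability $1-\varepsilon$. This vanishes only when $m\ge 3d+2$.

The case $d=1$, $k=0$ is essentially the question of how often $m$-wise independent bits can all take a given value, for which see [17]. For $d\ge2$, a convex class may have infinite Vapnik–Chervonenkis dimension, so uniform convergence arguments are not available.

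We consider IPMs $I_z:\varphi\mapsto I_z(\varphi)$ parameterized by $z\in Z\subseteq\mathbb R^d$, with a cost $\mu(z)$ that serves as an index of width. For $x=(\varphi,y)$, let
$$Z_x=\{z\in Z:\ y\in I_z(\varphi)\}.$$
We say that $z$ *violates* $x$ if $z\notin Z_x$. The *misprediction probability* is
$$V(z)=\mathbb P\{x:\ z\notin Z_x\},$$
and $1-V(z)$ is the reliability of $I_z$ in the sense of [4].

**Assumption 3 (Convex class)** *The sets $Z$ and $Z_x$ are closed and convex, the relation $z\in Z_x$ is Borel, and $\mu$ is convex and continuous. Moreover, $\inf_{z\in Z}V(z)=0$.*

**Remark 1** The spherical and ellipsoidal classes of [4] satisfy Assumption 3, provided degenerate ellipsoids are allowed. The last condition is met by letting their noise bound $\gamma$ grow. ⋆

## 3 Identification of IPMs

Let $0\le k<N-d$. An arbitrary algorithm $\mathscr A$ inspects the data, discards $k$ observations and retains the others.

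**Problem 1 (IPM identification with $k$ discarded constraints)**
$$\widehat z=\arg\min_{z\in Z}\mu(z),\quad\text{subject to } z\in Z_{x(t)}\text{ for all retained }t.$$

We assume that a minimizer exists, and we break ties by the smallest Euclidean norm. As is customary, measurability of the minimizers used below is taken for granted.

The first result says that pairwise independent data falsify a whole convex set of unreliable models at once.

**Theorem 1** *Let Assumptions 1–3 hold with $m\ge2p$, where $p\ge1$ is an integer. Let $K\subseteq Z$ be convex and a countable union of compact sets, and suppose that $V(z)>\varepsilon>0$ for all $z\in K$. If $N\varepsilon\ge4(d+1)^2k$, then*
$$\mathrm{Prob}\{\text{some }z\in K\text{ violates at most }k\text{ observations}\}\le\left(\frac{128\,p\,(d+1)^3}{N\varepsilon}\right)^{p}.\tag{1}$$

*Proof:* see Appendix A.

Related statements are the bound of [12] on the convex hull of an independent sample and the depth version of Helly's theorem in [8].

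Let $\mu^*(\varepsilon)=\inf\{\mu(z):V(z)\le\varepsilon\}$ be the best cost available at reliability $1-\varepsilon$.

**Corollary 1** *Let Assumptions 1–3 hold with $m=2$, and let $\varepsilon,\varepsilon'>0$ with $N\varepsilon\ge4(d+1)^2k$. Then*
$$\mathrm{Prob}\{\mu^*(\varepsilon)\le\mu(\widehat z)\le\mu^*(\varepsilon')\}\ge1-\frac{128(d+1)^3}{N\varepsilon}-N\varepsilon'.$$

For the left inequality, apply Theorem 1 to $K=\{z\in Z:\mu(z)<\mu^*(\varepsilon)\}$. For the right one, a fixed $z$ with $V(z)\le\varepsilon'$ satisfies all observations with probability at least $1-N\varepsilon'$, and $\mu(z)$ can be taken arbitrarily close to $\mu^*(\varepsilon')$.

Thus the identified IPM has the cost of a reliable model. Whether it is itself reliable is the subject of the next section.

## 4 Reliability of IPMs

Let $m\ge d+1$ and $\beta\in(0,1)$. For $j=0,\dots,d-1$ define
$$p_j=\left\lfloor\frac{m-j}{2}\right\rfloor,\qquad u_j=\max\left\{k+1,\ \left(\frac{u_0\cdots u_{j-1}}{\beta}\right)^{1/p_j}\right\},\tag{2}$$
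where an empty product equals 1.

### 4.1 The reliability guarantee

**Theorem 2** *Let Assumptions 1–3 hold with $m\ge d+1$ and $N\ge2d$. For every algorithm $\mathscr A$ and all positive numbers $r_0,\dots,r_{d-1}\ge8(d+1)^2k$,*
$$\mathrm{Prob}\left\{V(\widehat z)>\frac{d\max_jr_j}{N}\right\}\le\sum_{j=0}^{d-1}r_0\cdots r_{j-1}\left(\frac{256\,p_j(d+1)^3}{r_j}\right)^{p_j}.\tag{3}$$
*In particular, there is $C=C(d,m)$ such that, for every $\beta\in(0,1)$,*
$$\mathrm{Prob}\{V(\widehat z)>C\,u_{d-1}/N\}\le\beta.\tag{4}$$

*Proof:* see Appendix B.

**Remark 2** Recursion (2) describes a search for the support constraints. After $j$ of them have been found, the next is among about $u_j$ observations. There are then about $u_0\cdots u_{j-1}$ partial searches of length $j$. Each has used up $j$ degrees of independence and fails with probability at most of order $u_j^{-p_j}$. A convexity argument makes it unnecessary to condition on all $d$ support constraints together, and this is why $m=d+1$ suffices. ⋆

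### 4.2 Sharpness of the guarantee

**Theorem 3** *For all $d,m\ge1$ there is $c=c(d,m)>0$ with the following properties.*

*(a) Let $m\ge d+1$, $\beta\in(0,1)$ and $k\ge0$. For every sufficiently large $N$, there are a convex class with $d$ variables, a strictly stationary $m$-wise independent process and an algorithm $\mathscr A$ such that*
$$\mathrm{Prob}\{V(\widehat z)\ge c\,u_{d-1}/N\}\ge c\,\beta.$$

*(b) Let $m\le d$ and $k=0$. For every sufficiently large $N$, there are a convex class with $d$ variables and a strictly stationary $m$-wise independent process such that*
$$\mathrm{Prob}\{V(\widehat z)\ge1/4\}\ge c.$$

*In both cases Assumption 3 holds, and Problem 1 has a unique minimizer for every data set.*

*Proof:* see Appendix C.

For $k=0$, recursion (2) gives $u_{d-1}=\beta^{-1/\alpha}$, where
$$\alpha=p_{d-1}\prod_{j=0}^{d-2}\frac{p_j}{p_j+1}.\tag{5}$$

**Corollary 2** *Fix $d$ and $m$. Suprema and uniformity below refer to all $N$, all algorithms, and all classes and processes satisfying Assumptions 1–3.*

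*(a) For $k=0$, $NV(\widehat z)$ is uniformly bounded in probability if and only if $m\ge d+1$. In that case, $\sup\mathrm{Prob}\{NV(\widehat z)>r\}$ is of exact order $r^{-\alpha}$ as $r\to\infty$.*

*(b) For $k=0$ and $m\ge d+1$, $\sup N\,\mathbb E[V(\widehat z)]$ is finite if $\alpha>1$ and infinite if $\alpha<1$.*

*(c) $NV(\widehat z)/(k+1)$ is bounded in probability, uniformly also in $k$, if and only if $m\ge\max\{d+1,3d-3\}$.*

Part (a) restates the two theorems, and (b) follows from the tail estimate in (a).

For (c), note that $m\ge3d-3$ means $p_{d-1}\ge d-1$. In this case $p_j\ge j$ for all $j$, and induction in (2) shows that $u_j$ is at most $k+1$ times its value for $k=0$. If instead $1\le p_{d-1}<d-1$, then $u_{d-1}\ge(k+1)^{(d-1)/p_{d-1}}$ is superlinear in $k$.

**Remark 3** Put $q=m-d$. Using $(i-1)/2\le\lfloor i/2\rfloor\le i/2$ in (5) and telescoping gives
$$\frac{q(q+1)(q+2)}{2m(m+1)}\le\alpha\le\frac{(q+1)(q+2)(q+3)}{2(m+1)(m+2)}.$$
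Hence, as $d\to\infty$, the worst-case *mean* misprediction probability becomes of order $1/N$ at $m=d+(1+o(1))(2d^2)^{1/3}$. ⋆

**Remark 4** A stationary pairwise independent process satisfies the wording of Definition 5 in [4] for every $M$. By Theorem 3(b) with $m=2\le d$, Theorem 4 of [4] does not hold under that wording. It should be read with the usual definition of $M$-dependence, in which the entire past is independent of the entire future beyond a gap $M$. Our results do not contradict that reading. ⋆

## 5 Examples

### 5.1 Example A

Take $d=4$, as in the first example of [4]. Table 1 reports $\alpha$ and the exponent $\kappa$ such that $u_{d-1}$ grows like $k^\kappa$ at fixed confidence. For $m=5$, discarding $k$ observations can lead to a misprediction probability of order $k^4/N$.

| $m$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $\alpha$ | 2/9 | 1/3 | 3/4 | 9/10 | 36/25 | 8/5 |
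| $\kappa$ | 4 | 3 | 3/2 | 3/2 | 1 | 1 |

Table 1. Worst-case exponents for $d=4$.

### 5.2 Example B

The classes in Theorem 3 are built for the purpose. Here we show that $m=d$ already fails to give the rate $1/N$ for a fixed linear regression class. Let $d\ge2$ and
$$I_z(\varphi)=\{\vartheta^T\varphi:\ |\vartheta_i|\le z_i\text{ for all }i\},\qquad z\in\mathbb R_+^d,\qquad\mu(z)=z_1+\dots+z_d.$$
Put $Q=\lceil2N/\ln N\rceil$ and $A=(d-1)Q+1$. Observations are of $d$ kinds, and the kinds are drawn independently.

- Kind $i<d$ has probability $1/N$. Here $\varphi$ is the $i$-th unit vector and $y$ is uniform on $\{1,\dots,Q\}$.
- Kind $d$ has $\varphi=(1-a/A,\dots,1-a/A,1)$ and $y=(A^2-a^2)/(2A)$, with $a$ uniform on $\{1,\dots,A-1\}$.

With $s=z_1+\dots+z_{d-1}$, a constraint of kind $d$ reads
$$2Az_d\ge(A-s)^2-(a-s)^2.\tag{6}$$

The values are drawn independently, except when each of the first $d-1$ kinds occurs exactly once. In that case, first draw the $n'=N-d+1$ values of $a$ independently and count their residues modulo $Q$. Let $n_{\max}$ be the largest count. The mean count is about $\frac12\ln N$. By standard occupancy estimates, with probability tending to one some residue is absent and $n_{\max}\ge2n'/Q$.

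If this happens, let $\bar s$ be a random most frequent residue with probability $n'/(Qn_{\max})\le1/2$, and a random absent residue otherwise. If it does not happen, let $\bar s$ be uniform. Finally, draw the other $d-1$ outputs uniformly, subject to their sum being $\bar s$ modulo $Q$.

The expected count of $\bar s$ is $n'/Q$. By symmetry, $\bar s$ is therefore uniform and independent of any single $a$. Moreover, any $d-2$ of the other outputs are jointly uniform and independent of all the $a$'s. Hence the observations are $d$-wise independent.

The solution $\widehat z$ has these $d-1$ outputs as its first coordinates. When $\bar s$ is absent, (6) shows that $\widehat z$ violates the observation with $a=s$. So $V(\widehat z)$ is at least of order $(\ln N)/N$, with probability at least $e^{1-d}/2-o(1)$.

## 6 Conclusions

We determined the worst-case order of the misprediction probability of convex interval predictors under $m$-wise independence, for large $N$. Cost, reliability and freedom to discard data require different degrees of independence. The proofs use only Assumptions 1–3, so the results hold for any convex scenario program that satisfies them.

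The constants are large and have not been optimized. The guarantees apply to the spherical and ellipsoidal classes of [4] and to its greedy and optimal removal rules, but we have not shown that they are sharp for these particular choices. The borderline case $\alpha=1$ of Corollary 2(b) is also left open.

# Appendix

## A Proof of Theorem 1

**Step 1: finitely many constraints.** The set $K$ is an increasing union of compact convex sets, so we may assume that it is compact and nonempty. Then $\varepsilon<1$.

On $K$, the functions $z\mapsto\mathbb P\{\mathrm{dist}(z,Z_x\cap K)>2\eta\}$ are lower semicontinuous by Fatou's lemma, and they increase to $V$ as $\eta\downarrow0$. By compactness, one of them exceeds $\varepsilon$ on all of $K$. Fix this $\eta$ and a finite $\eta$-net of $K$.

Take the convex hull of the net points within distance $\eta$ of $Z_x\cap K$, and let $C_x$ be the set of points of $K$ within distance $\eta$ of this hull. Then $C_x$ is compact and convex, contains $Z_x\cap K$, and lies within distance $2\eta$ of it. Only finitely many sets $C_x$ occur, and $\mathbb P\{z\notin C_x\}>\varepsilon$ for all $z\in K$.

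**Step 2: incompatible groups.** Give each of these sets its probability as a mass. As long as a total mass less than $\varepsilon$ has been removed, the sets of positive residual mass have no common point. By Helly's theorem, some $d+1$ of them, with repetitions allowed, have no common point.

Remove equal amounts of mass from these $d+1$ entries, until one set is exhausted or the total removed reaches $\varepsilon$. Repeating this finitely many times gives groups $(C_{\tau,0},\dots,C_{\tau,d})$ with empty intersection, and amounts $\lambda_\tau>0$ with
$$\sum_\tau\lambda_\tau=\rho:=\frac{\varepsilon}{d+1}.$$

Using independent auxiliary randomization, give each observation at most one label $(\tau,i)$. This can be done so that label $(\tau,i)$ has probability $\lambda_\tau$ and is given only when $C_{x(t)}=C_{\tau,i}$. The labels are $2p$-wise independent.

**Step 3: separation.** For each $\tau$ there are affine functions $f_{\tau,i}(z)=a_{\tau,i}^T(z,1)$ such that
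$$f_{\tau,i}<0\ \text{ on }C_{\tau,i},\qquad\sum_{i=0}^df_{\tau,i}>0\ \text{ on }K.$$
To obtain them, strictly separate $\prod_iC_{\tau,i}$ from $\{(z,\dots,z):z\in K\}$. If some $C_{\tau,i}$ is empty, constant functions suffice.

By compactness these inequalities survive small perturbations. We may therefore take $a_{\tau,0},\dots,a_{\tau,d}$ linearly independent, so that $G_\tau=\sum_ia_{\tau,i}a_{\tau,i}^T\succ0$.

**Step 4: normalization.** We use a variant of the normalization of Tyler [18] and Forster [9]. Since $G_\tau\succ0$, the function $\sum_\tau\lambda_\tau\ln\mathrm{Tr}[SG_\tau]$ attains its minimum over $S\succ0$ with $\det S=1$. The Lagrange condition, with the multiplier found by taking traces, is
$$\sum_\tau\lambda_\tau\frac{S^{1/2}G_\tau S^{1/2}}{\mathrm{Tr}[SG_\tau]}=\frac{\rho}{d+1}I.$$

Let $b_t=S^{1/2}a_{\tau,i}/\sqrt{\mathrm{Tr}[SG_\tau]}$ if $x(t)$ has label $(\tau,i)$, and $b_t=0$ if it has none. Let $v(z)$ be the unit vector in the direction of $S^{-1/2}(z,1)$. For $z\in K$,
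$$\|b_t\|\le1,\qquad\mathbb E[b_tb_t^T]=\frac{\rho}{d+1}I,\qquad\mathbb E[b_t^Tv(z)]\ge0.$$
Moreover, $b_t^Tv(z)>0$ implies that $z$ violates $x(t)$.

**Step 5: moments.** Put $\xi_t=(b_t,b_tb_t^T)$ and $D=\|\sum_t(\xi_t-\mathbb E\xi_t)\|$, using the Frobenius norm for matrices. For $|s|\le1$ we have $\mathbf 1\{s>0\}\ge(s+s^2)/2$. Taking $s=b_t^Tv(z)$ shows that every $z\in K$ violates at least
$$2\theta-\frac{D}{\sqrt2}\quad\text{observations, where}\quad\theta=\frac{N\rho}{4(d+1)}\ge k.$$
The event in (1) thus implies $D^2\ge2\theta^2$.

Each term in the expansion of $D^{2p}$ involves at most $2p$ labels, so $\mathbb E[D^{2p}]$ has the same value as for independent labels. For independent labels, symmetrization and Khintchine's inequality give
$$\mathbb E[D^{2p}]\le4^p(2p-1)!!\;\mathbb E\Big(\sum_t\|\xi_t\|^2\Big)^p\le(8p)^p\,\mathbb E[W^p],\qquad W=\sum_t\|b_t\|^2.$$
Here $W$ is a sum of independent variables in $[0,1]$, and $\mathbb E[W]=N\rho$. Hence $\mathbb E[W^{i+1}]\le N\rho\,\mathbb E[(W+1)^i]$, and by induction $\mathbb E[W^p]\le(N\rho+p)^p$.

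If $N\rho<p$, bound (1) is trivial. Otherwise, Markov's inequality bounds the probability by $(8pN\rho/\theta^2)^p$, which is the right-hand side of (1). ∎

## B Proof of Theorem 2

Order $Z$ lexicographically by $(\mu(z),\|z\|,z_1,\dots,z_d)$, and denote this order by $\prec$. All entries are convex and continuous, so the sets $\{z\prec w\}$ and $\{z\preceq w\}$ are convex and are countable unions of compact sets. The point $\widehat z$ is the smallest feasible point.

Put $\varepsilon_j=r_j/N$ and $\bar\varepsilon=\max_j\varepsilon_j$. Fix $R>0$, $\eta>0$ and $w_0\in Z$ with $V(w_0)\le\eta$.

**Step 1: a tree of reliable models.** The construction borrows from Clarkson [7] the idea of seeking support constraints among the violated ones. For a sequence $S=(t_1,\dots,t_j)$ of distinct indexes, $0\le j\le d-1$, let
$$Z_S=\{z\in Z:\ \|z\|\le R,\ z\in Z_{x(t)}\text{ for }t\in S\}.$$
The set $\{z\in Z_S:V(z)\le\varepsilon_j\}$ is compact, because $V$ is lower semicontinuous. If it is nonempty, let $w(S)$ be its smallest point and put $K(S)=\{z\in Z_S:z\prec w(S)\}$. Otherwise put $K(S)=Z_S$. In both cases $V>\varepsilon_j$ on $K(S)$.

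Call $S$ a *node* if, for each $i=1,\dots,j$, the point $w(t_1,\dots,t_{i-1})$ exists and violates $x(t_i)$. Call a node *bad* if some point of $K(S)$ violates at most $k$ observations.

A given sequence of length $j$ is a node with probability at most $\varepsilon_0\cdots\varepsilon_{j-1}$. Conditionally on $x(t_1),\dots,x(t_j)$, the other $N-j\ge N/2$ observations are $(m-j)$-wise independent with distribution $\mathbb P$. Apply Theorem 1 to them, with $p=p_j$ and $K=K(S)$, and sum over the at most $N^j$ sequences. The probability that a bad node exists is then at most the right-hand side of (3).

From now on, suppose that there is no bad node, that $\|\widehat z\|\le R$, and that $w_0$ violates no observation.

**Step 2: any $d-1$ constraints.** Let $H'$ be a set of at most $d-1$ retained indexes. We claim that some $w\preceq\widehat z$ with $V(w)\le\bar\varepsilon$ satisfies all observations in $H'$.

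Let $S$ be a node with entries in $H'$, starting from the empty sequence. The point $\widehat z$ lies in $Z_S$ and violates at most $k$ observations, so $\widehat z\notin K(S)$. Hence $w(S)$ exists and $w(S)\preceq\widehat z$.

If $w(S)$ violates an observation in $H'$, the index of that observation is not in $S$, and appending it gives a longer node. This can happen at most $|H'|$ times, which proves the claim.

**Step 3: all $d$ constraints.** The retained sets $Z_{x(t)}$ and the set $\{z\prec\widehat z\}$ have empty intersection. By Helly's theorem, there is a set $H=\{t_1,\dots,t_d\}$ of retained indexes such that $\widehat z$ is the smallest point of $\bigcap_{t\in H}Z_{x(t)}$. For $i=1,\dots,d$, let $w_i$ be the point given by Step 2 for $H\setminus\{t_i\}$.

By Radon's theorem, the $d+2$ points $\widehat z,w_0,\dots,w_d$ can be split into two groups whose convex hulls share a point $z'$. The set $Z_{x(t_i)}$ contains all these points except possibly $w_i$. It therefore contains one whole group, and hence $z'$. Likewise, $\{z\preceq\widehat z\}$ contains all the points except possibly $w_0$, and hence $z'$. By the choice of $H$, $z'=\widehat z$.

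One of the two groups consists of $w_i$'s only, so
$$\widehat z\in\mathrm{conv}\{w_0,\dots,w_d\}.$$
Every $x$ violated by $\widehat z$ is then violated by some $w_i$, and $V(\widehat z)\le\eta+d\bar\varepsilon$.

The point $w_0$ violates some observation with probability at most $N\eta$. Letting $\eta\to0$ and $R\to\infty$ proves (3).

**Step 4: proof of (4).** Take $r_j=C_ju_j$. Choose $C_j\ge8(d+1)^2$ successively, so that
$$C_0\cdots C_{j-1}\big(256\,p_j(d+1)^3/C_j\big)^{p_j}\le1/d.$$
By (2), $u_0\cdots u_{j-1}u_j^{-p_j}\le\beta$, so each term of (3) is at most $\beta/d$. Since $p_j$ is nonincreasing, $u_j$ is nondecreasing. Thus (4) holds with $C=d\max_jC_j$. ∎

## C Proof of Theorem 3

We first construct random signs on a tree, then encode them in $m$-wise independent records, and finally turn the records into observations. Sections C.1–C.4 prove part (a). Constants $c_1,c_2,\dots$ are positive and depend only on $d$ and $m$.

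Let $\mathcal V$ be the set of non-root vertices of a finite rooted tree. For $\chi\subseteq\mathcal V$, let $\bar\chi$ be $\chi$ together with all its ancestors in $\mathcal V$. Call $\chi$ *visible* if $|\bar\chi|\le m$. For $\sigma\in\{\pm1\}^{\mathcal V}$, write $\sigma^\chi=\prod_{v\in\chi}\sigma_v$. A distribution of $\sigma$ is *balanced* if $\sigma^\chi$ has mean zero for every nonempty visible $\chi$.

Densities and norms refer to uniform distributions. The *visible part* of a function of $\sigma$ is the part of its expansion in the monomials $\sigma^\chi$ that has $\chi$ visible.

### C.1 Signs on a tree

Put $U_j=u_0\cdots u_{j-1}$ and $n_j=\lceil u_j/d\rceil$, so that $u_j/d\le n_j\le2u_j$. Let $T$ be the tree of depth $d$ in which each vertex at depth $j<d$ has $n_j$ children.

Call level $j$ *active* if $u_j=(U_j/\beta)^{1/p_j}$, and *passive* otherwise. At a passive level, $u_j=k+1$ and $n_j-1=\lfloor k/d\rfloor$.

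For a path $v_0,\dots,v_d$ from the root to a leaf, the *siblings at level $j$* are the children of $v_j$ other than $v_{j+1}$. The path is *lucky* if
$$\sigma_{v_1}=\dots=\sigma_{v_{d-1}}=+1,\qquad\sigma_{v_d}=-1,$$
and all siblings at active levels have sign $-1$.

Define a distribution $\pi$ of $\sigma$ as follows. Draw a uniform path. At each active level, give the siblings one common fair sign, and give every other vertex its own fair sign, all these signs being independent. Whichever path is drawn, it is lucky with probability at least $4^{-d}$.

**Lemma 1** *There is a balanced distribution $\nu$ with $\nu\ge c_1\beta\,\pi$.*

*Proof.* We cancel the visible coefficients of $\pi$ by mixing it with other distributions, an idea used for ordinary limited independence in [1] and [16].

A polynomial $f$ of degree at most $m$ in independent fair signs satisfies $\|f\|_2\le e^m\|f\|_1$, see [15, Theorem 9.22]. By the Hahn–Banach theorem, this has the following consequence. For every such polynomial $A$ there is a function $\tilde A$ of the same variables, with the same coefficients up to degree $m$, such that
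$$\|\tilde A\|_\infty\le e^m\|A\|_2.\tag{C.1}$$

*The coefficients of $\pi$.* Let $\chi$ be nonempty and visible, with $\mathbb E_\pi[\sigma^\chi]\ne0$. Then there is a unique path $v_0,\dots,v_j$, with $j\le d-1$, such that $\chi$ consists of

- $2e_i$ children of $v_i$ other than $v_{i+1}$, for each $i<j$, and
- $2e_j>0$ children of $v_j$.

Here $e_i=0$ at passive levels. Visibility means $j+2\sum_ie_i\le m$, that is, $\sum_ie_i\le p_j$. Call $\tau=(j;e_0,\dots,e_j)$ the *type* of $\chi$. The number $J$ of types is bounded in terms of $d$ and $m$.

All sets of type $\tau$ have the same coefficient $a_\tau\in[0,1/(n_0\cdots n_{j-1})]$. The visible part of the density of $\pi$ is therefore $1+\sum_\tau a_\tau g_\tau$, where $g_\tau$ is the sum of $\sigma^\chi$ over the sets of type $\tau$.

*Splitting a type.* Fix $\tau$. For $1\le l\le j$, the number of vertices of $\bar\chi$ in the subtree rooted at $v_l$ is
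$$\omega_l=j-l+1+2\sum_{i\ge l}e_i.$$
Let $l$ be the largest index with
$$l-1+2\omega_l>m,\tag{C.2}$$
and let $l=0$ if there is none. Grouping the sets by $v=v_l$ gives
$$g_\tau=\sum_{v\text{ at depth }l}A_vB_v.$$
The polynomial $A_v$ sums over the choices at levels $i<l$, and it involves only vertices of depth at most $l$. The polynomial $B_v$ sums over the remaining choices, and it involves only proper descendants of $v$. Counting monomials gives
$$\beta a_\tau\|A_v\|_2\|B_v\|_2\le c_2\,\Gamma,\qquad\Gamma=\frac{\beta}{\sqrt{U_lU_j}}\prod_{i\le j}u_i^{e_i}.$$

We claim that $\Gamma\le1$. Level $j$ is active, so $u_j^{p_j}=U_j/\beta$. If $l=j$, the claim follows from $\prod_iu_i^{e_i}\le u_j^{p_j}$.

If $l<j$, put $E=\sum_{i>l}e_i$. Condition (C.2) fails at $l+1$, so $l+2(j-l)+4E\le m$. Hence $4E\le m-j-1\le2p_j$. Let $\bar u=(U_l/\beta)^{1/p_l}$. Then $1\le\bar u\le u_j$, and $u_i\le\bar u$ for all active $i\le l$. Using $E\le p_j/2$ and $p_j\le p_l$, we obtain
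$$\prod_{i\le j}u_i^{e_i}\le\bar u^{\,p_j-E}u_j^{E}\le(\bar u\,u_j)^{p_j/2}\le\frac{\sqrt{U_lU_j}}{\beta},$$
which proves the claim.

*Cancelling a type.* Let $\theta=c_3\beta$, with $c_3\le1$ small enough. By (C.1) and the claim,
$$\psi_\tau=\prod_{v\text{ at depth }l}\big(1-\theta a_\tau\tilde A_v\tilde B_v\big)$$
is nonnegative.

Expand this product. The functions $\tilde B_v$ involve disjoint sets of variables, none of which occurs in any $\tilde A_v$. Consider a monomial $\sigma^\chi$ arising from two or more vertices $v$. Either $|\chi|>m$, or $\bar\chi$ contains two disjoint subtrees of $\omega_l$ vertices and at least $l-1$ vertices above them. By (C.2), $\chi$ is not visible. For a single $v$, the products $\tilde A_v\tilde B_v$ and $A_vB_v$ agree up to degree $m$.

Thus the visible part of $\psi_\tau$ is $1-\theta a_\tau g_\tau$. In particular, $\psi_\tau$ is a density. The mixture
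$$\nu=\frac{\theta\pi+\sum_\tau\psi_\tau}{\theta+J}$$
is balanced and dominates $\theta\pi/(1+J)$. ∎

### C.2 From signs to independent records

For a vertex $v$ at depth $j\ge1$, a *record* consists of a key $s_v\in\{1,\dots,Q\}$ and a table $b_v:\{1,\dots,Q\}^{j-1}\to\{\pm1\}$. Given all the records, define $\sigma_v$ as the entry of $b_v$ indexed by the keys of the $j-1$ ancestors of $v$ in $\mathcal V$.

**Lemma 2** *Let $\nu$ be a balanced distribution on any finite tree. For $Q$ large enough, there is a distribution of the records under which they are uniform and $m$-wise independent, and the distribution of $\sigma$ dominates $\nu/4$.*

*Proof.* Start from independent uniform records, under which $\sigma$ is uniform. Let $F=\sum_\chi\hat\nu(\chi)\sigma^\chi$ be the density of $\nu$, and let $E_w$ denote averaging over the key $s_w$.

Let $G$ be the set of table configurations such that
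$$|E_w\sigma^\chi|\le4^{-|\mathcal V|}$$
for all $\chi$, all $w\in\bar\chi\setminus\chi$ and all values of the keys.

Fix $\chi$, $w$ and the keys other than $s_w$. As $s_w$ varies, the $Q$ values of $\sigma^\chi$ are independent fair signs, because they use different entries in the table of a descendant of $w$. The number of conditions defining $G$ is polynomial in $Q$. By Hoeffding's inequality, the complement of $G$ has probability at most $2^{-|\mathcal V|-1}$ for large $Q$.

Define
$$t_\chi=\prod_{w\in\bar\chi\setminus\chi}(I-E_w)\,\sigma^\chi,\qquad F'=1+\tfrac12\mathbf 1_G\sum_{\chi\ne\emptyset}\hat\nu(\chi)\,t_\chi.$$
On $G$ we have $|t_\chi-\sigma^\chi|\le2^{-|\mathcal V|}$, and hence $F'\ge1+\frac12(F-2)=F/2$. Outside $G$ we have $F'=1$.

The function $\mathbf 1_Gt_\chi$ averages to zero over the record of any $w\in\bar\chi$. If $w\notin\chi$, this is due to the factor $I-E_w$. If $w\in\chi$, replacing $b_w$ by $-b_w$ preserves $G$ and changes the sign of $t_\chi$.

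Since $\nu$ is balanced, only sets with $|\bar\chi|>m$ contribute to the sum in $F'$. So $F'$ is a density whose marginal on any $m$ records is uniform. Under $F'$, each sign pattern $\sigma^0$ has probability at least
$$\tfrac12F(\sigma^0)\big(2^{-|\mathcal V|}-2^{-|\mathcal V|-1}\big)=\nu(\sigma^0)/4.\qquad∎$$

### C.3 The data-generating mechanism

Let $q_j=\lceil n_j/2\rceil$. An *address* of depth $j\in\{1,\dots,d\}$ is a sequence $(i_1,\dots,i_j)$ with $1\le i_h\le q_{h-1}$. Its children are its extensions by one entry.

Under $\mathbb P$, an observation has each address with probability $1/(2N)$ and is *void* otherwise. A non-void observation also carries a uniform record of the depth of its address.

We generate a block of $2N$ observations. First draw their addresses independently. Then assign observations to vertices of $T$, from the root downward, as follows.

- The root is *open* and has the empty address.
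- Suppose that $v$ is open, has depth $j<d$ and has address $a$. If at most $n_j$ observations have a child of $a$ as their address, assign all of them to distinct children of $v$.
- A child is open if it receives an observation whose address occurs only once in the block. It inherits that address.

Open vertices have distinct addresses, so no observation is assigned twice.

Independently of the addresses, draw records on $T$ by Lemmas 1 and 2. Each assigned observation takes the record of its vertex, and the other non-void observations take independent uniform records. Conditionally on the addresses, any $m$ records are independent and uniform. The block is therefore $m$-wise independent with marginal $\mathbb P$.

As $N\to\infty$, the address counts converge to independent Poisson variables of mean 1. The probability that a uniform path of $T$ is entirely open thus tends to
$$\prod_{j=0}^{d-1}\frac{q_j}{n_j}\,e^{-1}\,\mathrm{Prob}\{\mathrm{Poisson}(q_j-1)\le n_j-1\}\ge(4e)^{-d},$$
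where Markov's inequality was used. The distribution of $\sigma$ dominates $c_1\beta\pi/4$. Hence, for large $N$, an open lucky path exists with probability at least $c_4\beta$.

Now permute the block uniformly, concatenate independent copies, and shift time by an offset that is uniform modulo $2N$. The resulting process is strictly stationary. For each offset it is $m$-wise independent with marginal $\mathbb P$, so the same is true unconditionally.

The times $1,\dots,N$ lie in a single block with probability at least $1/2$. For $N\ge2d$, they then contain any $d$ specified observations of that block with probability at least $3^{-d}$. So, with probability at least $c_5\beta$, the data come from one block and contain the $d$ observations of an open lucky path. Call this event $\mathcal L$.

### C.4 The model class

Let $L=1+Q\max_jq_j$, and attach to a pair $(i,s)$ the label $\ell(i,s)=(i-1)Q+s\in\{1,\dots,L-1\}$. Encode sequences of labels by
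$$\mathrm{code}(\emptyset)=0,\qquad\mathrm{code}(\ell_1,\dots,\ell_j)=L\,\mathrm{code}(\ell_1,\dots,\ell_{j-1})^2+\ell_j.$$
This map is injective for each length.

Let $\varphi$ be a numerical code for the address $(i_1,\dots,i_j)$, the key $s$ and the table $b$ of an observation. Define $h_\varphi$ on the nonnegative integers by
$$h_\varphi\big(\mathrm{code}(\ell(i_1,s_1),\dots,\ell(i_{j-1},s_{j-1}))\big)=\ell(i_j,s)\quad\text{whenever }b(s_1,\dots,s_{j-1})=+1,$$
and by $h_\varphi=0$ elsewhere. A void observation has $j=1$ and $h_\varphi=0$.

Let $g_\varphi$ be the piecewise linear interpolant of $r\mapsto Lr^2+h_\varphi(r)$ on the nonnegative integers, and let $g_0$ be that of $r\mapsto Lr^2$. Since $0\le h_\varphi\le L-1$, their first and second differences are positive. They are therefore increasing and convex.

With $z_0=0$, define
$$Z=\{z\in\mathbb R_+^d:\ z_j\ge g_0(z_{j-1}),\ j=1,\dots,d\},\qquad\mu(z)=z_1+\dots+z_d,$$
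and, for $\varphi$ of depth $j$,
$$I_z(\varphi)=\{y:\ |y|\le L+z_j-g_\varphi(z_{j-1})\}.$$
The half-widths lie between $1$ and $L+\mu(z)$. Let the output be $y=L$, so that an observation imposes the convex constraint $z_j\ge g_\varphi(z_{j-1})$.

The point defined by $z_j=Lz_{j-1}^2+L$ satisfies all constraints, so Assumption 3 holds. Problem 1 has the unique solution
$$\widehat z_j=L\widehat z_{j-1}^{\,2}+\max h_{\varphi(t)}(\widehat z_{j-1}),\qquad j=1,\dots,d.\tag{C.3}$$
The maximum is over the retained observations of depth $j$, and it is zero if there are none.

On $\mathcal L$, consider discarding the observations assigned to the siblings of the lucky path at passive levels. There are at most $d\lfloor k/d\rfloor\le k$ of them. Discard further observations off the path to reach $k$.

By induction in (C.3), for $j\le d-1$ the value $\widehat z_j$ is the code of the first $j$ labels on the path. Indeed, only observations assigned to children of $v_{j-1}$ can contribute to the maximum, and they contribute exactly when their sign is $+1$. Among the retained ones, this is true only of $v_j$.

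At depth $d$, all the retained children of $v_{d-1}$ have sign $-1$, so $\widehat z_d=L\widehat z_{d-1}^{\,2}$. Consider a new observation whose address is a child of the address of $v_{d-1}$. It is violated whenever its table has the entry $+1$ at the keys of the path. Thus
$$V(\widehat z)\ge\frac{q_{d-1}}{4N}\ge\frac{u_{d-1}}{8dN}.$$

Let $\mathscr A$ discard $k$ observations whose removal maximizes $V(\widehat z)$. Since $\mathbb P$ is fixed, this is a function of the data. The last inequality then holds on $\mathcal L$, and part (a) is proved.

### C.5 The case $m\le d$

It suffices to treat $m=d$. Take $n_0=\dots=n_{d-2}=1$ and $n_{d-1}=2N$. Let $\nu$ give all the leaves one common fair sign and the other vertices independent fair signs. A visible set contains at most one leaf, so $\nu$ is balanced.

Use one address at each depth. Give the address of depth $d$ probability $1/2$ and the others probability $1/(2N)$. With probability tending to $e^{1-d}$, each of the first $d-1$ addresses occurs exactly once in a block.

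In that case, assign these $d-1$ observations to the inner vertices and those of depth $d$ to distinct leaves, and draw the records by Lemma 2. Otherwise, draw independent records. Given the first case, with probability at least $2^{-d}/4$ all inner signs are $+1$ and all leaf signs are $-1$.

Make the process stationary as in Section C.3 and use the class of Section C.4. With probability at least $c_6$, the data come from one such block and contain its $d-1$ inner observations. Then (C.3) gives $\widehat z_d=L\widehat z_{d-1}^{\,2}$, where $\widehat z_{d-1}$ is the code of their labels. A new observation of depth $d$ is violated with probability $1/2$, so $V(\widehat z)\ge1/4$. ∎
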